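# A short proof of the leading error terms for continuous-time approximations to stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ankirchner and Perko identified the term of order $h$ in the weak error between stochastic gradient descent (SGD) with learning rate $h$ and three continuous-time models: gradient flow, and the stochastic gradient flows with constant and non-constant covariance. We give a short proof of all three expansions, with the same $\mathcal O(h^2)$ remainder and under weaker assumptions. The time horizon and initial value are fixed. The learning rate schedule is smooth, the update grows at most linearly, its mean is smooth and Lipschitz, and its covariance is smooth (with a Lipschitz square root for the state-dependent model). Test functions are smooth and of polynomial growth. The proof compares each process with the deterministic flow by inserting two fixed, compactly supported functions into one identity. It requires neither Kolmogorov equations for the diffusions nor derivatives of stochastic flows.

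**Keywords:** Stochastic gradient descent, stochastic gradient flow, weak error expansion, transport equation, perturbed test function

## 1 Introduction

Let $\chi^h$ be the sequence in $\mathbb R^d$ generated by

$$\chi^h_{n+1}=\chi^h_n+h\,u_{nh}H_{\gamma(n)}(\chi^h_n),\qquad \chi^h_0=x. \tag{1}$$

Here $\gamma(0),\gamma(1),\dots$ are i.i.d. samples, $h$ is a small parameter and $u$ is a learning rate schedule. When $H_r$ is the negative gradient of the loss at the sample $r$, this is stochastic gradient descent (SGD). Write $\bar H$ and $\Sigma$ for the mean and covariance of $H_{\gamma(0)}$.

The simplest continuous-time model of (1) is *gradient flow* (GF),

$$dX^0_t=u_t\bar H(X^0_t)\,dt,\qquad X^0_0=x. \tag{2}$$

Adding a small Brownian term gives a *stochastic gradient flow* (SGF),

$$dX^h_t=u_t\bar H(X^h_t)\,dt+\sqrt h\,u_t\,\sigma(X^h_t)\,dW_t,\qquad X^h_0=x. \tag{3}$$

The usual choices are $\sigma=\sqrt\Sigma$ (non-constant covariance, NCC-SGF) and $\sigma\equiv\sqrt{\Sigma(\theta^*)}$ for a fixed point $\theta^*\in\mathbb R^d$ (constant covariance, CC-SGF). For regular coefficients all three models have weak error $\mathcal O(h)$. To rank them one needs the coefficient of $h$, and this coefficient is the main result of Ankirchner and Perko (2024).

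Much of their proof is spent on the function $\mathbb E\,g(X_T^{h,t}(y))$, where $g$ is the test function and $X^{h,t}(y)$ is the diffusion started from $y$ at time $t$. Its derivatives are bounded uniformly in $h$ and then compared with their limits at $h=0$. Yet the final formulas involve only the deterministic flow. Can the proof be carried out with the deterministic flow as well?

We show that it can. SGD and SGF each satisfy a Dynkin-type identity whose generator is the derivative along (2) plus a perturbation of size $h$. We apply this identity to two solutions of transport equations. The first application writes the deviation from GF as $h$ times an average, and the second evaluates the average. The errors between SGD and SGF follow by subtraction.

### Summary of contributions

- We prove the three expansions of Ankirchner and Perko under Assumptions (A1)–(A3) below, with $\sqrt\Sigma$ Lipschitz in the NCC case. The argument consists of two short lemmas, one Taylor expansion for SGD, and Itô's formula with a moment bound for SGF.
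- We need no monotonicity of $u$, no bounds on higher derivatives of the coefficients, and no growth condition on the derivatives of the test function.
- With one further estimate, the pointwise linear growth bound on $H$ can be replaced by linear growth in every $L^p$ (Proposition 7). This admits linear regression with Gaussian features.

**Related Work** CC-SGF is due to Mandt et al. (2015) and NCC-SGF to Li et al. (2017, 2019). Expansions of the weak error go back to Talay and Tubaro (1990), whose method Ankirchner and Perko adapt. We follow the statements and numbering of the preprint version of their paper. There the proof takes fourteen numbered auxiliary statements and four appendix results, and the CC case is left as analogous. Perko (2025, Chapter 3) develops the Talay–Tubaro approach further, allowing drift corrections and proving regularity of the error in the initial value. We do not address those extensions.

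The closest precedent for our method is Feng et al. (2019), who build on Debussche and Faou (2012). They treat a constant learning rate near a minimum where the sample losses are strongly convex. They approximate expectations under SGD to second order, uniformly in time, by the solutions of two transport equations. They also use boundedness of the iterates to reduce to compactly supported test functions. Our functions $v$ and $w$ are time-inhomogeneous counterparts of theirs, and our treatment of SGD is a finite-horizon version of that idea.

More generally, $w$ is a corrector in the sense of the perturbed test function method (Kushner, 1984). A related device gives the short proof by Hairer and Lubich (1984) of global error expansions for ODE solvers. Expansions about a limiting ODE are also known for small-noise diffusions (Fleming, 1971) and mean field models (Gast et al., 2019). We claim none of these tools as new. Our contribution is to reduce SGD and both diffusions to one elementary statement, Lemma 6, which removes the regularity theory of SDEs from the proof.

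## 2 General results on leading error terms

Fix $T>0$ and $x\in\mathbb R^d$, and let $\mathcal H=\{h\in(0,1):T/h\in\mathbb N\}$. A quantity is $\mathcal O(h^k)$ if its modulus is at most $Ch^k$ for all $h\in\mathcal H$. The constant may depend on $T$, $x$, the coefficients and the test function, but not on $h$ or on a step index $n$.

"Smooth" means $C^\infty$, with one-sided time derivatives at $0$ and $T$. A function $g$ has *polynomial growth* if $|g(y)|\le C(1+|y|^p)$ for some $C$ and $p$. The symbols $\nabla,\nabla^2$ refer to the space variable, $\dagger$ denotes transposition, and $z^{\otimes2}=zz^\dagger$.

The $\gamma(n)$ take values in a measurable space $\Gamma$, the map $H:\Gamma\times\mathbb R^d\to\mathbb R^d$ is measurable, and $W$ is a $d$-dimensional Brownian motion. Set

$$\bar H(y)=\mathbb E H_{\gamma(0)}(y),\qquad \Sigma(y)=\mathbb E\big[(H_{\gamma(0)}(y)-\bar H(y))^{\otimes 2}\big].$$

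**Assumption (A1)** *The schedule $u:[0,T]\to[0,1]$ is smooth.*

**Assumption (A2)** *There is a constant $K$ with $|H_r(y)|\le K(1+|y|)$ for all $r\in\Gamma$ and $y\in\mathbb R^d$.*

**Assumption (A3)** *The function $\bar H$ is smooth and Lipschitz, and $\Sigma$ is smooth.*

Ankirchner and Perko assume, in addition, that $u$ is constant or strictly decreasing, that $\sqrt\Sigma$ is smooth and Lipschitz, that all derivatives of $\bar H$ and $\sqrt\Sigma$ are bounded, and that all derivatives of the test function have polynomial growth. The theorems below therefore contain their Theorems 1, 2 and 3.

### Gradient flow

Let $\Phi$ be the flow of the vector field $\bar H$. By (A3) it is defined and smooth on $\mathbb R\times\mathbb R^d$ (Section 5.2). The solution of the ODE in (2) that passes through $y$ at time $t$ is

$$X^{0,t}_s(y)=\Phi\Big(\int_t^s u_r\,dr,\;y\Big),\qquad s,t\in[0,T]. \tag{4}$$

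It is smooth in $(s,t,y)$. For a smooth function $g:\mathbb R^d\to\mathbb R$ define

$$v_t(y)=g\big(X^{0,t}_T(y)\big),\qquad \varphi=\mathcal Fv,$$

where

$$\mathcal Ff=\tfrac12u^2\operatorname{tr}[\nabla^2f\,\bar H^{\otimes2}]+u\,\partial_t\nabla f^\dagger\bar H+\tfrac12\partial_t^2f .$$

**Theorem 1** *Assume (A1)–(A3), and let $g$ be smooth and of polynomial growth. Then*

$$\mathbb Eg(\chi^h_{T/h})-g(X^0_T)=h\int_0^T\Big(\varphi_t+\tfrac12u_t^2\operatorname{tr}[\nabla^2v_t\,\Sigma]\Big)(X^0_t)\,dt+\mathcal O(h^2). \tag{5}$$

### Stochastic gradient flow with non-constant covariance

**Theorem 2** *In the setting of Theorem 1, suppose also that $\sqrt\Sigma$ is Lipschitz. Let $X^h$ solve (3) with $\sigma=\sqrt\Sigma$. Then*

$$\mathbb Eg(\chi^h_{T/h})-\mathbb Eg(X^h_T)=h\int_0^T\varphi_t(X^0_t)\,dt+\mathcal O(h^2). \tag{6}$$

### Stochastic gradient flow with constant covariance

**Theorem 3** *In the setting of Theorem 1, let $\theta^*\in\mathbb R^d$, and let $X^{\mathrm{CC},h}$ solve (3) with $\sigma\equiv\sqrt{\Sigma(\theta^*)}$. Then*

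$$\mathbb Eg(\chi^h_{T/h})-\mathbb Eg(X^{\mathrm{CC},h}_T)=h\int_0^T\Big(\varphi_t+\tfrac12u_t^2\operatorname{tr}\big[\nabla^2v_t\,(\Sigma-\Sigma(\theta^*))\big]\Big)(X^0_t)\,dt+\mathcal O(h^2). \tag{7}$$

**Remark 4** Theorem 1 needs no hypothesis on $\sqrt\Sigma$, but it does need some regularity of $\Sigma$. Take $d=1$, $u=1$, $x=0$, $g(y)=y^2$ and $H_r(y)=r\mathbf 1_{\{0\}}(y)$, with $r$ uniform on $\{-1,1\}$. Then $\chi^h_n=\pm h$ for all $n\ge1$. The left side of (5) is $h^2$, while the linear term on the right is $hT$.

## 3 An illustration from linear regression

We recall the one-dimensional example of Ankirchner and Perko, in which (5) can be checked by hand. Nothing in this section is used in the proofs.

Let the feature $a$ and the residual $\varepsilon$ be bounded and independent, with $\mathbb Ea^2=\kappa>0$, $\mathbb Ea^4=k\kappa^2$, $\mathbb E\varepsilon=0$ and $\mathbb E\varepsilon^2=s^2$. Place the true parameter at $0$ and take $u=1$. Least squares gives $H_{(a,\varepsilon)}(y)=-a(ay-\varepsilon)$, so

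$$\bar H(y)=-\kappa y,\qquad \Sigma(y)=(k-1)\kappa^2y^2+\kappa s^2 .$$

For the excess risk $g(y)=\kappa y^2/2$ we have $v_t(y)=e^{-2\kappa(T-t)}g(y)$ and $\varphi=-\kappa^2v$. Put

$$\alpha=\tfrac12T\kappa^3x^2e^{-2\kappa T},\qquad \beta=\tfrac14\kappa s^2(1-e^{-2\kappa T}).$$

With $\theta^*=0$, the coefficients of $h$ in (5), (6) and (7) are $(k-2)\alpha+\beta$, $-\alpha$ and $(k-2)\alpha$, respectively.

On the other hand, $m_n=\mathbb E(\chi^h_n)^2$ satisfies $m_{n+1}=\rho m_n+h^2\kappa s^2$ with $\rho=1-2h\kappa+h^2k\kappa^2$. Since $\rho^{T/h}=e^{-2\kappa T}(1+hT(k-2)\kappa^2)+\mathcal O(h^2)$, solving this recursion gives

$$\tfrac\kappa2m_{T/h}=g(X^0_T)+h\big((k-2)\alpha+\beta\big)+\mathcal O(h^2),$$

in agreement with (5).

## 4 Proof of Theorems 1, 2 and 3

### 4.1 Preliminaries

Let $\mathcal C$ be the space of smooth, compactly supported functions on $[0,T]\times\mathbb R^d$. They need not vanish at $t=0$ or $t=T$. Besides $\mathcal F$, we use the operators

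$$\mathcal Lf=\partial_tf+u\,\nabla f^\dagger\bar H,\qquad \mathcal G^Df=\tfrac12u^2\operatorname{tr}[\nabla^2f\,D],$$

where $D:\mathbb R^d\to\mathbb R^{d\times d}$ is smooth. The first lemma is the method of characteristics.

**Lemma 5** *Let $g:\mathbb R^d\to\mathbb R$ be smooth with compact support, and let $\psi\in\mathcal C$. Then*

$$f_t(y)=g\big(X^{0,t}_T(y)\big)+\int_t^T\psi_s\big(X^{0,t}_s(y)\big)\,ds$$

*defines an element of $\mathcal C$ with $\mathcal Lf=-\psi$ and $f_T=g$.*

**Proof** By (4), $f$ is smooth, and clearly $f_T=g$. Let $B$ be a closed ball containing the supports of $g$ and of all $\psi_s$. If $f_t(y)\neq0$, then $\Phi(\tau,y)\in B$ for some $\tau\in[0,T]$. Thus $y$ lies in the compact set $\Phi([-T,0]\times B)$, and $f\in\mathcal C$. Finally, the flow property gives

$$f_s\big(X^{0,t}_s(y)\big)=g\big(X^{0,t}_T(y)\big)+\int_s^T\psi_r\big(X^{0,t}_r(y)\big)\,dr .$$

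Differentiating in $s$ at $s=t$ yields $\mathcal Lf=-\psi$. ∎

The second lemma is the core of the proof. In both applications, $Y^h$ is the terminal value of a process and $\mu^h$ is its expected occupation measure.

**Lemma 6** *Let $\mathcal A$ be a linear differential operator on $[0,T]\times\mathbb R^d$ with smooth coefficients. For $h\in\mathcal H$, let $Y^h$ be a random vector in $\mathbb R^d$ and $\mu^h$ a measure of total mass $T$ on $[0,T]\times\mathbb R^d$. Suppose that*

*(a) for each $f\in\mathcal C$,*

$$\mathbb Ef_T(Y^h)-f_0(x)=\int(\mathcal Lf+h\mathcal Af)\,d\mu^h+\mathcal O(h^2);$$

*(b) there is an $R\ge1$ such that $\mathbb E\big[|Y^h|^p\mathbf 1_{\{|Y^h|>R\}}\big]=\mathcal O(h^2)$ for each $p\in\mathbb N$.*

*Then, for every smooth $g$ of polynomial growth,*

$$\mathbb Eg(Y^h)-g(X^0_T)=h\int_0^T(\mathcal Av)_t(X^0_t)\,dt+\mathcal O(h^2). \tag{8}$$

**Proof** Suppose first that $g$ has compact support. By Lemma 5, $v\in\mathcal C$, $\mathcal Lv=0$ and $v_T=g$. In particular $\mathcal Av\in\mathcal C$. Using Lemma 5 again, the function

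$$w_t(y)=\int_t^T(\mathcal Av)_s\big(X^{0,t}_s(y)\big)\,ds$$

lies in $\mathcal C$ and satisfies $\mathcal Lw=-\mathcal Av$ and $w_T=0$. Neither $v$ nor $w$ depends on $h$. Inserting them into (a) gives

$$\mathbb Eg(Y^h)-g(X^0_T)=h\int\mathcal Av\,d\mu^h+\mathcal O(h^2),$$

$$-w_0(x)=-\int\mathcal Av\,d\mu^h+h\int\mathcal Aw\,d\mu^h+\mathcal O(h^2).$$

As $\mathcal Aw$ is bounded, the second line says that $\int\mathcal Av\,d\mu^h=w_0(x)+\mathcal O(h)$. Substituting this into the first line gives (8), since $w_0(x)$ is the integral appearing there.

For general $g$, choose a smooth, compactly supported $\zeta:\mathbb R^d\to[0,1]$ that equals $1$ on $\{|y|\le R+|X^0_T|\}$. Then $|g-\zeta g|(y)\le C|y|^p\mathbf 1_{\{|y|>R\}}$ for some $C$ and $p$. By (b), replacing $g$ with $\zeta g$ changes the left side of (8) by $\mathcal O(h^2)$. The replacement leaves $v$ unchanged on the relatively open set

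$$\{(t,y):|X^{0,t}_T(y)-X^0_T|<1\},$$

which contains every point $(t,X^0_t)$. So the integral in (8) is unchanged too, and the first case applies. ∎

### 4.2 Proof of the gradient flow approximation

**Proof of Theorem 1** Write $N=T/h$, $\chi_n=\chi^h_n$ and $\xi_n=u_{nh}H_{\gamma(n)}(\chi_n)$. We apply Lemma 6 with

$$Y^h=\chi_N,\qquad \mathcal A=\mathcal F+\mathcal G^\Sigma,\qquad \int\psi\,d\mu^h=h\sum_{n=0}^{N-1}\mathbb E\psi_{nh}(\chi_n).$$

By (A2), $1+|\chi_{n+1}|\le(1+Kh)(1+|\chi_n|)$. Hence $1+|\chi_n|\le R:=e^{KT}(1+|x|)$ for all $n\le N$. This proves (b), and it shows that $|\xi_n|\le KR$ for $n<N$.

Let $f\in\mathcal C$. Taylor's formula for $s\mapsto f_{nh+s}(\chi_n+s\xi_n)$ on $[0,h]$ reads

$$\begin{aligned}f_{(n+1)h}(\chi_{n+1})-f_{nh}(\chi_n)={}&h\big(\partial_tf+\nabla f^\dagger\xi_n\big)\\&+h^2\Big(\tfrac12\partial_t^2f+\partial_t\nabla f^\dagger\xi_n+\tfrac12\operatorname{tr}[\nabla^2f\,\xi_n^{\otimes2}]\Big)+r_n .\end{aligned}\tag{9}$$

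The derivatives are evaluated at $(nh,\chi_n)$, and $|r_n|\le C_f\,h^3(1+|\xi_n|)^3$ because the third derivatives of $f$ are bounded. Since $\gamma(n)$ is independent of $\chi_n$,

$$\mathbb E[\xi_n\mid\chi_n]=u_{nh}\bar H(\chi_n),\qquad \mathbb E[\xi_n^{\otimes2}\mid\chi_n]=u_{nh}^2(\bar H^{\otimes2}+\Sigma)(\chi_n).$$

The right side of (9) therefore has expectation $h\,\mathbb E(\mathcal Lf+h\mathcal Af)_{nh}(\chi_n)+\mathcal O(h^3)$. Summing over $n<N$ gives (a). For this $\mathcal A$, formula (8) is (5). ∎

### 4.3 Proof of the stochastic gradient flow approximations

**Proof of Theorems 2 and 3** Let $X^h$ solve (3), where $\sigma$ is Lipschitz and $D=\sigma\sigma^\dagger$ is smooth. Both theorems are of this form, with $D=\Sigma$ and $D\equiv\Sigma(\theta^*)$ respectively. We apply Lemma 6 with

$$Y^h=X^h_T,\qquad \mathcal A=\mathcal G^D,\qquad \int\psi\,d\mu^h=\int_0^T\mathbb E\psi_t(X^h_t)\,dt .$$

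For $f\in\mathcal C$, Itô's formula gives

$$f_T(X^h_T)-f_0(x)=\int_0^T(\mathcal Lf+h\mathcal G^Df)_t(X^h_t)\,dt+\sqrt h\int_0^Tu_t(\nabla f_t^\dagger\sigma)(X^h_t)\,dW_t .$$

The last integrand is bounded, so the stochastic integral has mean zero. Thus (a) holds with no remainder.

For (b), put $Z_t=(X^h_t-X^0_t)/\sqrt h$. Then $Z_0=0$ and

$$dZ_t=u_t\,\frac{\bar H(X^0_t+\sqrt hZ_t)-\bar H(X^0_t)}{\sqrt h}\,dt+u_t\,\sigma(X^0_t+\sqrt hZ_t)\,dW_t .$$

Both coefficients are bounded by $C(1+|Z_t|)$ with $C$ independent of $h$, since $\bar H$ and $\sigma$ are Lipschitz. For $m\in\mathbb N$ let $V(z)=(1+|z|^2)^m$. By Itô's formula, the drift of $V(Z_t)$ is at most $cV(Z_t)$, with $c$ independent of $h$. So $e^{-ct}V(Z_t)$ is a nonnegative local supermartingale, and Fatou's lemma gives $\mathbb EV(Z_T)\le e^{cT}$. Every moment of $Z_T$ is therefore bounded uniformly in $h$.

Let $R=1+|X^0_T|$. If $|Y^h|>R$, then $\sqrt h|Z_T|>1$, and consequently $|Y^h|\le R\sqrt h|Z_T|$. Hence

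$$|Y^h|^p\mathbf 1_{\{|Y^h|>R\}}\le R^p\big(\sqrt h|Z_T|\big)^{p+4}\le R^ph^2|Z_T|^{p+4}. \tag{10}$$

Taking expectations proves (b).

Lemma 6 now yields

$$\mathbb Eg(X^h_T)-g(X^0_T)=h\int_0^T\tfrac12u_t^2\operatorname{tr}[\nabla^2v_t\,D](X^0_t)\,dt+\mathcal O(h^2).$$

Subtracting this from (5) gives (6) when $D=\Sigma$, and (7) when $D\equiv\Sigma(\theta^*)$. ∎

## 5 Appendix

### 5.1 A remark on unbounded noise

Assumption (A2) excludes linear regression with Gaussian features. The following variant, which is not needed for Theorems 1–3, admits it.

**Proposition 7** *Theorems 1, 2 and 3 remain true if (A2) is replaced by the condition that for each $p\in\mathbb N$ there is a $K_p$ with*

$$\mathbb E|H_{\gamma(0)}(y)|^p\le K_p(1+|y|)^p\qquad\text{for all } y\in\mathbb R^d .$$

**Proof** Assumption (A2) was used only in Section 4.2, to verify (b) and to bound $\mathbb E|r_n|$. Put $Z_n=(\chi_n-X^0_{nh})/\sqrt h$ and $\delta_n=Z_{n+1}-Z_n$. Since $X^0$ is smooth on $[0,T]$,

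$$\delta_n=\sqrt h\,u_{nh}\big(H_{\gamma(n)}(\chi_n)-\bar H(X^0_{nh})\big)+\mathcal O(h^{3/2}),$$

with a deterministic remainder. The Lipschitz property of $\bar H$ and the moment condition give

$$\big|\mathbb E[\delta_n\mid\chi_n]\big|\le Ch(1+|Z_n|),\qquad \mathbb E\big[|\delta_n|^p\mid\chi_n\big]\le C_p\,h^{p/2}(1+|Z_n|)^p .$$

For $V(z)=(1+|z|^2)^m$, Taylor's formula implies

$$V(z+\delta)\le V(z)+\nabla V(z)^\dagger\delta+C\big((1+|z|)^{2m-2}|\delta|^2+|\delta|^{2m}\big).$$

Therefore $\mathbb EV(Z_{n+1})\le(1+Ch)\,\mathbb EV(Z_n)$, and so $\mathbb EV(Z_n)\le e^{CT}$ for $n\le N$. Every moment of $Z_n$, and hence of $\chi_n$ and $\xi_n$, is bounded uniformly in $n$ and $h$. It follows that $\mathbb E|r_n|=\mathcal O(h^3)$. Condition (b) follows from (10), with $Y^h=\chi_N$ and $Z_N$ in place of $Z_T$. ∎

### 5.2 Results from analysis

Apart from Taylor's formula and Fatou's lemma, the proofs rely on three textbook facts.

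1. If $b:\mathbb R^d\to\mathbb R^d$ is smooth and Lipschitz, then $\partial_\tau\Phi=b(\Phi)$, $\Phi(0,y)=y$ has a unique solution on $\mathbb R\times\mathbb R^d$. It is smooth and satisfies $\Phi(\tau+\tau',y)=\Phi(\tau,\Phi(\tau',y))$ (Hartman, 2002, Chapters II, III and V).
2. An SDE on $[0,T]$ with a deterministic initial value has a unique strong solution if its coefficients are continuous and are Lipschitz in space, uniformly in time (Karatzas and Shreve, 1991, Section 5.2).
3. Itô's formula holds for $C^{1,2}$ functions of time and a continuous semimartingale, and an Itô integral over $[0,T]$ with bounded integrand has mean zero (Karatzas and Shreve, 1991, Sections 3.2 and 3.3).
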